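# THE EXACT RISK OF INSTANCE NORMALIZATION, ONE COEFFICIENT AT A TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper gives the exact finite-sample risk, under a level shift, of least-squares forecasters trained with and without instance normalization (IN). Its proof quotes the mean of an inverse Wishart matrix, a fact equivalent to the first part of the theorem. We give a simpler, self-contained proof of the whole theorem that never inverts a sample matrix. Whiten the window so that a level shift moves only its last coordinate. IN then freezes the last regression coefficient, the risk is a sum of squares of single coefficients, and one normal equation gives each fitted coefficient. The same coordinates yield the population price without a Lagrange multiplier and put the finite-sample boundary in product form. They also extend the theorem to any known nuisance subspace.

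## 1 INTRODUCTION

Mean-only instance normalization centers an input window, forecasts, and adds the mean back. For a linear forecaster this forces the weights to sum to one (Toner and Darlow, 2024), which costs some fit and removes all sensitivity to the level of the series. *The Exact Risk of Instance Normalization* (Anonymous, 2026; "the source" below) computes both sides of this trade.

We take its main theorem to be its Theorem 2, which gives the expected risks of the raw and normalized estimators after $T$ Gaussian training examples. The source singles out this result as new, and its population price and boundary are the limit $T\to\infty$. The printed proof is brief because it starts from the quoted identity

$$\mathbb{E}\,(X^\top X)^{-1}=\frac{\Gamma^{-1}}{T-L-1}, \tag{1}$$

where $X$ is $T\times L$ with independent $\mathcal N(0,\Gamma)$ rows and $T>L+1$. Identity (1) is equivalent to part (i) of the theorem (App. D), so a complete proof along this route has to include a proof of (1).

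The theorem needs much less than a matrix of moments. In suitable coordinates the risk contains no product of two different coefficients, and it is enough to know the mean and variance of one.

The tools are classical: whitening, partialling out a regressor, and the mean of a reciprocal $\chi^2$ variable. The two risk formulas belong to the source. What this note adds is an arrangement of the argument in which the matrix calculations are not needed.

**Contributions.** **(C1)** A complete proof of the source's Theorem 2 under its hypotheses, from Pythagoras' theorem, one normal equation and one elementary integral (Thm. 1). **(C2)** A product formula for the boundary. For one-step AR(1) forecasting it gives the exact sample size below which IN wins at every shift. **(C3)** By the same argument, the population results (Cor. 1) and the source's nuisance-subspace theorem, which we also extend to finite samples (Thm. 2).

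The whole proof of the main theorem is Sec. 3 together with App. B. Sec. 6 compares it with the shortest complete proof we can assemble from earlier work.

## 2 RELATED WORK

**Normalization in linear forecasters.** Kim et al. (2022) introduced reversible IN for forecasting, and Toner and Darlow (2024) identified the sum-to-one constraint. The price, the boundary and the finite-sample comparison are due to Anonymous (2026). We know of no other proof of that comparison.

**Least squares with Gaussian design.** The exact prediction risk goes back to Stein (1960). Breiman and Freedman (1983) give it for a fit on a subset of the regressors, and in our coordinates their formula is the zero-shift case of Thm. 1(i)–(ii). Tripuraneni et al. (2021, Prop. 3.1) treat a change of test covariance, which is closely related to the shift term. Modern derivations typically quote (1), in regression (Rosset and Tibshirani, 2020) as in sketching (Epperly and Webber, 2026).

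The shortest proof of (1) known to us uses the fact that, after whitening, each diagonal entry of the inverse is a reciprocal $\chi^2$ variable (Muirhead, 1982; Belkin et al., 2020). Yang (2026, Sec. 2.4) writes out the derivation by a Schur complement and the distance from one Gaussian vector to the span of the others. Our proof uses the same distance.

**Classical antecedents.** Expressing a regression coefficient through the part of its regressor orthogonal to the others is due to Yule (1907) and Frisch and Waugh (1933). Rotating a linear restriction onto coordinate axes is the idea behind the canonical form of a linear hypothesis (Lehmann and Romano, 2005, Ch. 7). The best linear unbiased estimate of a level is Aitken's (1935). We borrow these ideas and prove every instance that we use.

## 3 SETUP: INSTANCE NORMALIZATION FREEZES ONE COEFFICIENT

The window $x\in\mathbb R^L$ and the target $y\in\mathbb R$ have mean zero and finite second moments, with $\Gamma=\mathbb E[xx^\top]\succ0$. The risk of weights $w$ under a level shift $\delta$ is

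$$\mathrm{Risk}(w,\delta)=\mathbb E\big(y+\delta-w^\top(x+\delta\mathbf 1)\big)^2 .$$

Mean-only IN predicts $v^\top(x-\hat\mu\mathbf 1)+\hat\mu$, where $\hat\mu=\mathbf 1^\top x/L$. Its effective weights satisfy $\mathbf 1^\top w=1$, and every such $w$ is obtained by taking $v=w$.

Let $w_{\rm raw}$ minimize $\mathrm{Risk}(\cdot,0)$ over $\mathbb R^L$, and let $w_{\rm in}$ minimize it over the plane $\mathbf 1^\top w=1$. Call the two minima $\sigma_r^2$ and $\sigma_{\rm in}^2$. As in the source, put

$$a=\mathbf 1^\top\Gamma^{-1}\mathbf 1,\qquad b=1-\mathbf 1^\top w_{\rm raw}.$$

**Coordinates.** The vector $\Gamma^{-1/2}\mathbf 1$ has length $\sqrt a$, so some orthogonal matrix $Q$ sends it to $\sqrt a\,e_L$. Set $W=Q\Gamma^{-1/2}$ and $z=Wx$, and write weights as $w=W^\top\beta$. Then

$$\mathbb E[zz^\top]=I,\qquad w^\top x=\beta^\top z,\qquad \mathbf 1^\top w=\sqrt a\,\beta_L .$$

Thus *IN fixes $\beta_L=1/\sqrt a$ and leaves the other coefficients free.* Finally let $\theta=\mathbb E[zy]$ and $\varepsilon=y-\theta^\top z$, so that $\mathbb E\varepsilon=0$ and $\mathbb E[z\varepsilon]=0$.

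**Proposition 1 (the risk is a sum of squares).** *For all $w$ and $\delta$,*

$$\mathrm{Risk}(w,\delta)=\mathbb E\varepsilon^2+\sum_{j=1}^L(\beta_j-\theta_j)^2+\delta^2\big(1-\sqrt a\,\beta_L\big)^2. \tag{2}$$

*Hence $\sigma_r^2=\mathbb E\varepsilon^2$ and $b=1-\sqrt a\,\theta_L$. The constrained optimum has residual $\varepsilon_{\rm in}=\varepsilon-(b/\sqrt a)z_L$, and $\sigma_{\rm in}^2=\sigma_r^2+b^2/a$.*

*Proof.* The forecast error is $\varepsilon+\sum_j(\theta_j-\beta_j)z_j+\delta(1-\sqrt a\,\beta_L)$. Its terms are orthogonal in mean square, which gives (2). At $\delta=0$ the minimizer is $\beta=\theta$. The constraint changes only its last coordinate, by $1/\sqrt a-\theta_L=b/\sqrt a$. □

## 4 THE PRICE AND THE BENEFIT, BY PYTHAGORAS

The source's population results can be read off (2), with no Gaussian assumption.

**Corollary 1 (population trade).** *(i) For any weights, ridge weights included, $\mathrm{Risk}(w,\delta)=\mathrm{Risk}(w,0)+\delta^2(1-\mathbf 1^\top w)^2$.*

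*(ii) $\mathrm{Risk}(w_{\rm raw},\delta)-\mathrm{Risk}(w_{\rm in},\delta)=b^2(\delta^2-1/a)$. Moreover, $1/a$ is the least variance of a linear unbiased estimate of $c$ from $x+c\mathbf 1$.*

*(iii) If $b\ne0$ and the shift is independent of $(x,y)$ with second moment $\tau^2$, the best blend $(1-\alpha)w_{\rm raw}+\alpha w_{\rm in}$ has $\alpha=\tau^2/(\tau^2+1/a)$.*

Proof: App. A.

**Several nuisance directions.** Removing $k$ known directions, such as a level and a trend, freezes $k$ coefficients instead of one. The rest of the argument is unchanged, both here and in the next section (Thm. 2, App. C).

## 5 FINITE SAMPLES: ONE VARIANCE DECIDES THE TRADE

Let $\hat w_{\rm raw}$ and $\hat w_{\rm in}$ minimize the squared error on $T$ training pairs, over $\mathbb R^L$ and over the sum-to-one plane respectively. Write

$$P=\frac{b^2}{a},\qquad V=\frac{\sigma_r^2}{T-L-1}.$$

**Theorem 1 (Anonymous, 2026, Thm. 2, with the boundary in product form).** *Suppose that $(x,y)$ is jointly Gaussian, that the training pairs are independent copies of it, and that $T>L+1$.*

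*(i) The raw estimator satisfies*

$$\mathbb E\,\mathrm{Risk}(\hat w_{\rm raw},\delta)=\sigma_r^2+\delta^2b^2+\sigma_r^2\,\frac{L+\delta^2a}{T-L-1}.$$

*The coefficient of $\delta^2$ is $b^2+aV$. It exceeds $b^2$ whenever $\sigma_r>0$, including when $b=0$.*

*(ii) For every $\delta$, the normalized estimator satisfies*

$$\mathbb E\,\mathrm{Risk}(\hat w_{\rm in},\delta)=\sigma_{\rm in}^2\Big(1+\frac{L-1}{T-L}\Big).$$

*(iii) If $P=V=0$, both risks vanish. Otherwise IN has strictly smaller expected risk exactly when*

$$\delta^2>\delta_\star^2(T)=\frac1a\cdot\frac{T-1}{T-L}\cdot\frac{P-V}{P+V}. \tag{3}$$

*For one-step forecasts of a stationary AR(1) series with coefficient $\varphi$ and unit innovation variance, the boundary is negative exactly when*

$$T<2L+\frac{1+\varphi}{1-\varphi}.$$

*At $\varphi=0.99$ and $L=24$ its value, to one decimal, is $45.0$ as $T\to\infty$, $12.3$ at $T=400$, and $-29.0$ at $T=100$.*

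Proof: App. B. It shows that each coefficient in a fit on $p$ independent standard Gaussian regressors is unbiased, with variance equal to the noise variance divided by $T-p-1$. Substituting into (2) with $p=L$ gives (i), and with $p=L-1$ gives (ii).

Both quantities in (3) concern the last coefficient: $P$ is the squared error of freezing it, and $V$ is the mean squared error of estimating it. IN wins at every shift precisely when freezing is the more accurate choice. For fixed $T$ and $L$ this happens for all $\varphi$ close enough to one. In the source's example it happens for $T<247$.

## 6 WHAT THE PROOF NO LONGER NEEDS

The shortest complete earlier proof we can assemble consists of the source's App. E, the Schur-complement proof of (1), and the price calculation in its App. B.4, which evaluates $\sigma_{\rm in}^2$ for part (iii).

| Task | Matrix proof | This proof |
|---|---|---|
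| Coordinates | Whiten to prove (1), then transform back | Whiten once, with the shift along an axis |
| Estimation error | Solve the normal equations, find the conditional covariance matrix, apply a Schur complement | One inner product, Eq. (5) |
| Scalar moment | Mean of $1/\chi^2$ | The same, Eq. (4) |
| Off-diagonal entries | Show integrability, then mean zero by symmetry | Not needed |
| Expected risk | Shift identity, a trace and a quadratic form | Add the terms of (2) |
| Constrained fit | Introduce a basis of $\mathbf 1^\perp$ and check residual orthogonality | Drop the last regressor |
| Price $b^2/a$ | Lagrange multiplier and quadratic expansion | One term of (2) |

The saving has a single cause. The shift and the constraint both act through $\mathbf 1^\top w$, and whitening leaves a rotation free, which we use to make this functional a coordinate. One basis then diagonalizes the unshifted risk, the shift penalty and the constraint together.

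## 7 LIMITATIONS AND CONCLUSION

Thm. 1 keeps the source's assumption of independent Gaussian training pairs, so it does not cover overlapping windows or finite-sample ridge fits. We do not revisit the source's results on drift, division by the standard deviation, or nonlinear backbones. The earlier proof was not long, and ours shares its scalar integral. No proof can avoid establishing that value, since for $L=1$ part (i) amounts to $\mathbb E[1/\chi_T^2]=1/(T-2)$.

**Conclusion.** In a linear forecaster, choosing IN means fixing one coefficient instead of estimating it. The exact risks, and the boundary between them, follow from the variance of a single fitted coefficient.

## REPRODUCIBILITY STATEMENT

This note contains no experiments, and no step relies on software. The numerical values come from Eq. (6) and agree with those printed in the source's App. U.

## REFERENCES

A. C. Aitken. On least squares and linear combination of observations. *Proceedings of the Royal Society of Edinburgh*, 55:42–48, 1935.

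Anonymous. The exact risk of instance normalization. Submission to ICLR 2027, 2026.

M. Belkin, D. Hsu, and J. Xu. Two models of double descent for weak features. *SIAM Journal on Mathematics of Data Science*, 2020. arXiv:1903.07571.

L. Breiman and D. Freedman. How many variables should be entered in a regression equation? *Journal of the American Statistical Association*, 78(381):131–136, 1983.

E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

R. Frisch and F. V. Waugh. Partial time regressions as compared with individual trends. *Econometrica*, 1(4):387–401, 1933.

T. Kim, J. Kim, Y. Tae, C. Park, J.-H. Choi, and J. Choo. Reversible instance normalization for accurate time-series forecasting against distribution shift. ICLR, 2022.

E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*. Springer, 3rd edition, 2005.

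R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

S. Rosset and R. J. Tibshirani. From fixed-X to random-X regression: Bias-variance decompositions, covariance penalties, and prediction error estimation. *Journal of the American Statistical Association*, 2020. arXiv:1704.08160.

C. Stein. Multiple regression. In *Contributions to Probability and Statistics: Essays in Honor of Harold Hotelling*. Stanford University Press, 1960.

W. Toner and L. Darlow. An analysis of linear time series forecasting models. ICML, 2024. arXiv:2403.14587.

N. Tripuraneni, B. Adlam, and J. Pennington. Covariate shift in high-dimensional random feature regression. arXiv:2111.08234, 2021.

Y. Yang. When do sketches achieve Gaussian accuracy in randomized SVD? A geometric perspective. arXiv:2611.40805, 2026.

G. U. Yule. On the theory of correlation for any number of variables, treated by a new system of notation. *Proceedings of the Royal Society of London A*, 79:182–193, 1907.

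## APPENDIX

**Reader's guide.** App. B proves the main theorem and depends only on Sec. 3. Apps. A and C prove the companion results. App. D justifies counting the proof of (1) in the comparison of Sec. 6.

## A PROOF OF COROLLARY 1

**(i)** This is (2), since $\sqrt a\,\beta_L=\mathbf 1^\top w$.

**(ii)** By Prop. 1 the two risks are $\sigma_r^2+\delta^2b^2$ and $\sigma_r^2+b^2/a$. The estimate $w^\top(x+c\mathbf 1)$ is unbiased for all $c$ exactly when $\beta_L=1/\sqrt a$. Its variance $\|\beta\|^2$ then has minimum $1/a$.

**(iii)** The blend has $\beta=\theta+(\alpha b/\sqrt a)e_L$. By (2) its mean risk is $\sigma_r^2+b^2[\alpha^2/a+(1-\alpha)^2\tau^2]$, which is least at the stated $\alpha$. □

## B PROOF OF THEOREM 1

**Lemma 1 (one coefficient).** *Let $Z_1,\dots,Z_p\sim\mathcal N(0,I_T)$ and $\xi\sim\mathcal N(0,s^2I_T)$ be independent, with $T>p+1$. The minimizer $d$ of $\|\xi-\sum_i d_iZ_i\|$ is almost surely unique, and for each $j$,*

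$$\mathbb E\,d_j=0,\qquad \mathbb E\,d_j^2=\frac{s^2}{T-p-1}.$$

*Proof.* Almost surely no $Z_i$ lies in the proper subspace spanned by the others, which gives uniqueness. Fix $j$, and let $r$ be the component of $Z_j$ orthogonal to the other $Z_i$. Given those vectors, $r$ is standard Gaussian in a space of dimension $m=T-p+1\ge3$. A standard normal $g$ has $\mathbb Ee^{-tg^2}=(1+2t)^{-1/2}$, so

$$\mathbb E\|r\|^{-2}=\int_0^\infty\mathbb Ee^{-t\|r\|^2}\,dt=\int_0^\infty(1+2t)^{-m/2}\,dt=\frac1{m-2}. \tag{4}$$

The least-squares residual $\xi-\sum_i d_iZ_i$ is orthogonal to the span of all the $Z_i$, and hence to $r$. Since $\langle r,Z_i\rangle=0$ for $i\ne j$ and $\langle r,Z_j\rangle=\|r\|^2$, this says

$$d_j=\frac{\langle r,\xi\rangle}{\|r\|^2}. \tag{5}$$

Given $r$, the right side has mean zero and variance $s^2\|r\|^{-2}$. Now average using (4). □

The variables $z_1,\dots,z_L,\varepsilon$ of Sec. 3 are jointly Gaussian and uncorrelated, so they are independent. Let $Z_j\in\mathbb R^T$ list the training values of $z_j$. For either fit, write $d_j=\hat\beta_j-\theta_j$.

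**Raw fit.** The residual of $\beta$ is $\varepsilon-\sum_{j\le L}(\beta_j-\theta_j)z_j$. So Lemma 1 applies with $p=L$ and with $\xi$ the training values of $\varepsilon$, and each $d_j$ has mean $0$ and variance $V$. By (2),

$$\mathbb E\,\mathrm{Risk}(\hat w_{\rm raw},\delta)=\sigma_r^2+\sum_{j\le L}\mathbb E\,d_j^2+\delta^2\,\mathbb E\big(b-\sqrt a\,d_L\big)^2=\sigma_r^2+LV+\delta^2(b^2+aV).$$

This is (i).

**Normalized fit.** With $\beta_L$ frozen, the residual of $\beta$ is $\varepsilon_{\rm in}-\sum_{j<L}(\beta_j-\theta_j)z_j$. The variable $\varepsilon_{\rm in}$ is a linear combination of $\varepsilon$ and $z_L$, so it is independent of $z_1,\dots,z_{L-1}$. Lemma 1 applies with $p=L-1$ and $s^2=\sigma_{\rm in}^2$. By (2),

$$\mathbb E\,\mathrm{Risk}(\hat w_{\rm in},\delta)=\sigma_{\rm in}^2+\sum_{j<L}\mathbb E\,d_j^2=\sigma_{\rm in}^2+(L-1)\frac{\sigma_{\rm in}^2}{T-L}.$$

This is (ii); for $L=1$ the sum is empty.

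**Boundary.** Substitute $\sigma_r^2=(T-L-1)V$ and $\sigma_{\rm in}^2=(T-L)V+(P-V)$. The two expected risks become

$$(T-1)V+a\delta^2(P+V)\qquad\text{and}\qquad (T-1)V+\frac{T-1}{T-L}(P-V).$$

Comparing them gives (3).

**The AR(1) values.** Here $y=\varphi x_L+\varepsilon$, so $\sigma_r^2=1$ and $b=1-\varphi$. The vector

$$Cx=\big(\sqrt{1-\varphi^2}\,x_1,\ x_2-\varphi x_1,\ \dots,\ x_L-\varphi x_{L-1}\big)$$

has identity covariance. Hence $\Gamma^{-1}=C^\top C$ and $a=\|C\mathbf 1\|^2=1-\varphi^2+(L-1)(1-\varphi)^2$. It follows that

$$\frac1P=\frac{1+\varphi}{1-\varphi}+L-1,\qquad \frac1V=T-L-1,$$

and $P<V$ is the stated condition on $T$. At $\varphi=0.99$ and $L=24$ we have $a=0.0222$ and $1/P=222$, so

$$\delta_\star^2(T)=\frac{1}{0.0222}\cdot\frac{T-1}{T-24}\cdot\frac{T-247}{T+197}. \tag{6}$$

This tends to $45.045\ldots$, and equals $12.250\ldots$ at $T=400$ and $-29.042\ldots$ at $T=100$. □

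## C THE NUISANCE-SUBSPACE THEOREM, WITH FINITE SAMPLES

Let $U\in\mathbb R^{L\times k}$ have full column rank, and let $\psi\in\mathbb R^k$. Write $\mathrm{Risk}(w,c)$ for the risk under the shift $(x,y)\mapsto(x+Uc,\ y+\psi^\top c)$. The generalized normalizer predicts $v^\top(x-U\hat c)+\psi^\top\hat c$, where $\hat c=(U^\top U)^{-1}U^\top x$. Put

$$A=U^\top\Gamma^{-1}U,\qquad b_U=\psi-U^\top w_{\rm raw},\qquad P_U=b_U^\top A^{-1}b_U .$$

Parts (i) and (ii) below are the source's Theorem 4. Part (iii) extends it to fitted weights.

**Theorem 2 (freezing $k$ coefficients).** *(i) The normalizer realizes exactly the weights with $U^\top w=\psi$.*

*(ii) $\mathrm{Risk}(w,c)=\mathrm{Risk}(w,0)+\big(c^\top(\psi-U^\top w)\big)^2$, and the least constrained risk is $\sigma_r^2+P_U$. The constrained optimum therefore beats $w_{\rm raw}$ exactly when $(b_U^\top c)^2>P_U$. For an independent random shift with $M=\mathbb E[cc^\top]$, the condition is $b_U^\top(M-A^{-1})b_U>0$.*

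*(iii) Under the hypotheses of Thm. 1, the raw and constrained least-squares fits have expected risks*

$$\sigma_r^2+(b_U^\top c)^2+V\,(L+c^\top Ac)\qquad\text{and}\qquad(\sigma_r^2+P_U)\,\frac{T-1}{T-L+k-1}.$$

*Proof.* **(i)** The effective weights are $w=v+U(U^\top U)^{-1}(\psi-U^\top v)$. They satisfy the constraint, and they equal $v$ when $v$ satisfies it.

**(ii)** Fix $c$. Choose the orthogonal matrix $Q$ of Sec. 3 so that it maps the range of $\Gamma^{-1/2}U$ onto the span of the last $k$ axes and sends $\Gamma^{-1/2}Uc$ to $\sqrt{c^\top Ac}\,e_L$. The risks do not depend on this choice. Then $WU$ is zero except for an invertible bottom block $S$, and $S^\top S=A$.

The forecast error is $\varepsilon+(\theta-\beta)^\top z+c^\top(\psi-U^\top w)$, which does not depend on $c$ when $U^\top w=\psi$. By orthogonality,

$$\mathrm{Risk}(w,c)=\sigma_r^2+\|\beta-\theta\|^2+\big(c^\top(\psi-U^\top w)\big)^2 .$$

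The constraint fixes the last $k$ entries of $\beta-\theta$ at $S^{-\top}b_U$, a vector of squared length $P_U$, and leaves the others free. This gives the minimum and the comparison at fixed $c$. For a random shift use $\mathbb E(b_U^\top c)^2=b_U^\top Mb_U$.

**(iii)** For the raw fit the shift term is $(b_U^\top c-\sqrt{c^\top Ac}\,d_L)^2$, and Lemma 1 applies with $p=L$. For the constrained fit the shift term vanishes. The optimal constrained residual is a combination of $\varepsilon$ and the last $k$ coordinates of $z$, so Lemma 1 applies with $p=L-k$ and $s^2=\sigma_r^2+P_U$. Adding terms as in App. B gives both formulas. □

## D THE QUOTED IDENTITY IS EQUIVALENT TO THEOREM 1(i)

The source derives (i) from (1). For the converse, take $y$ standard normal and independent of $x$, so that $b=\sigma_r=1$. Given the design $X$, the sum $\mathbf 1^\top\hat w_{\rm raw}$ has mean zero and variance $\mathbf 1^\top(X^\top X)^{-1}\mathbf 1$. The coefficient of $\delta^2$ in (i) therefore gives

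$$\mathbb E\,\mathbf 1^\top(X^\top X)^{-1}\mathbf 1=\frac{\mathbf 1^\top\Gamma^{-1}\mathbf 1}{T-L-1}.$$

For any $q\neq0$, apply this to the window $Bx$, where $B$ is invertible and $Bq=\mathbf 1$. The result is $\mathbb E\,q^\top(X^\top X)^{-1}q=q^\top\Gamma^{-1}q/(T-L-1)$, and polarization yields (1). □
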